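\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1:}}

\title{Kernel Goodness-of-Fit Tests for Censored and Truncated Data:
Calibration Without Smoothness or Identification}
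\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escanciano and de U\~na-\'Alvarez (2026) test parametric models for censored and
truncated data with a kernel statistic built from Neyman-orthogonal scores. They
show that it converges to the squared norm of a Gaussian process, assuming an
expansion that they verify for identified parameters with nonsingular Fisher
information. We remove this assumption by replacing the projection on the
likelihood score with an operator that suppresses a whole confidence set for the
bias. For any observation scheme and any null family, under a fourth-moment bound
alone, the statistic and its multiplier bootstrap are approximated by the same
Gaussian norm, with an explicit error that is uniform over the null. In regular
models the statistic is asymptotically equivalent to the original one. For
analytic families of positive bounded densities, under general censoring and
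truncation, it has a Gaussian-norm limit at every parameter value, including
singular, boundary and unidentified ones. Under a spectral condition its level is
asymptotically exact uniformly in the parameter. The original test can have
asymptotic size arbitrarily close to one in such families.

\medskip\noindent\textbf{Keywords:} censoring; truncation; maximum mean
discrepancy; multiplier bootstrap; singular models; uniform validity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Parametric models are attractive for censored and truncated lifetimes because they
supply information that the sampling scheme withholds. For the same reason their
parameters are often poorly determined. Whether a parameter is identified, and
whether its Fisher information is invertible, can depend on the unknown law of the
censoring and truncation variables. A test of fit should remain valid whatever the
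answers are.

\citet{EU2026}, henceforth EU, propose a general test of
$\mathcal H_0:F\in\{F_\theta:\theta\in\Theta\}$, where $F$ is the law of the
lifetime. Their statistic $\hat Q_K$ is the squared supremum of an estimated
orthogonal score process over the unit ball of a reproducing kernel Hilbert space
(RKHS). Their main result, Theorem~3.1, is that
\begin{equation}\label{eq:EU}
n\hat Q_K\to_d\|S_\infty\|^2
\end{equation}
under three assumptions. The score process has an influence function
$\Pi^\perp\varphi$ (A1). Some estimator $\hat\Pi^\perp$ reproduces its sample mean
up to $o_P(n^{-1/2})$ (A2). The corresponding empirical process converges to
$S_\infty$ (A3). EU verify A2 at a fixed interior parameter value with nonsingular
information and a $\sqrt n$-consistent estimator.

This paper constructs an estimator $\hat\Pi^\perp$ for which a uniform,
finite-sample form of \eqref{eq:EU} holds without A1--A3. It then identifies the
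limit at all points of a large class of irregular models.

\subsection{Motivation through two irregular models}

\paragraph{Singular information.}
Let $F_\theta$ be the equal mixture of two exponential laws with rates
$\theta_1\pm\theta_2$, a simple frailty model. In a homogeneous population
$\theta_2=0$, and the score for $\theta_2$ vanishes under every observation
scheme. The fitted law then moves along a second derivative of the likelihood, to
which Neyman orthogonality does not refer.

\paragraph{Loss of identification.}
If a mixture has a superfluous component, or a piecewise constant hazard has a
piece on which nobody is at risk, a continuum of parameter values gives the
observed law. There is no single point about which to expand.

\medskip
Irregularity can be costly. Proposition~\ref{prop:fail} gives families of
densities, quadratic in $\theta$, in which the EU test rejects a true null with
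limiting probability arbitrarily close to one.

\subsection{Methodological overview}

\paragraph{A confidence set for the bias.}
Let $a_\theta(Z)$ be the Hilbert-valued score, which has mean zero at the true
value $\theta_0$. At a pilot value $\tilde\theta$ its bias is
$E[a_{\tilde\theta}-a_{\theta_0}]$. We estimate this difference with each plausible
$\theta$ in place of $\theta_0$. The result is a confidence set for the bias whose
coverage does not rest on any derivative. When the two scores are close, their
difference is estimated much more accurately than either mean, so the set is very
thin in most directions.

\paragraph{An operator that suppresses the set.}
Among the positive contractions that make this set negligible on the scale
$n^{-1/2}$, we choose one that retains the most variance. The statistic is the
squared norm of the transformed mean score. As in EU, it is a quadratic form, and
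the bootstrap involves no refitting.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Calibration without A1--A3.} Theorem~\ref{thm:main} bounds the error
of the Gaussian and bootstrap approximations uniformly over the null. It needs no
smoothness, identification or rate of estimation, and $\Theta$ may be
infinite-dimensional.
\item \textbf{The limit at irregular points.} Theorem~\ref{thm:limit} proves
\eqref{eq:EU} with the span of a tangent cone in the place of the score space. The
EU statistic is recovered in regular models (Corollary~\ref{cor:regular}).
\item \textbf{General censoring and truncation.} Theorem~\ref{thm:schemes} covers
analytic families under left-truncated right-censored sampling, double truncation,
interval censoring and their combinations. It gives the limit at every parameter
value, consistency, and a level that is exact uniformly in the parameter.
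\item \textbf{Optimality of the discarded directions.} At an identified point the
test has local power of second order in every score direction outside a
finite-dimensional space. Inside that space no unbiased test has such power
(Theorem~\ref{thm:opt}).
\end{enumerate}

\subsection{Relation to existing work}

Three lines of work are relevant. The first is testing with orthogonal score
processes \citep{BRS2006,Esc2024}, to which EU belongs. Since EU,
\citet{Esc2026} has allowed infinite-dimensional nuisance parameters, under
product-rate conditions and a nonsingular Jacobian. \citet{SunDubey2026} give a
finite-sample calibration bound for an orthogonal kernel test of equality of
regression functions. Their bound contains nuisance errors, which are controlled
by rate conditions. The composite kernel tests of \citet{Key2025} and
\citet{Bruck2025} rest on expansions about a $\sqrt n$-estimable parameter. The
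size bound in Theorem~\ref{thm:main} contains no nuisance error.

The second line concerns irregular models. Tangent cones govern likelihood ratio
limits \citep{Chernoff1954,Rotnitzky2000}, and we follow \citet{Drton2009} and
\citet{Watanabe2009} in studying singularities by real algebraic and analytic
geometry. For moment models identified at second order, nonstandard limits and
consistent bootstraps are known \citep{DR2013,DG2017,ChenFang2019}. Uniformly
valid but possibly conservative tests are given by \citet{BCS2015} and
\citet{AM2016}, while \citet{Sturma2024} treat nulls with known polynomial
equations. Orthogonality to a fixed number of derivatives is studied by
\citet{WL1996} and \citet{BJW2024}. We know of no earlier construction that keeps
a Gaussian-norm limit at singularities of unknown order and at unidentified
points, and reduces to the usual statistic at regular ones.

The third line supplies our devices. Sample splitting for influence functions is
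classical \citep{Klaassen1987}. Taking the worst case over a confidence set is due
to \citet{BergerBoos1994}. Linear procedures that control a worst-case bias go
back at least to \citet{Donoho1994}, and \citet{IW2022} combine them with a pilot
confidence set. \citet{Forneron2024} replaces the Jacobian of a moment function by
a linear fit over a level set, in order to detect identification failure. Our
rejection rule includes a screening step in the spirit of \citet{FLY2015} and a
small increase of the critical value as in \citet{AndrewsShi2013}.

\subsection{Organization}

Section~\ref{sec:setup} defines the test and Section~\ref{sec:general} states the
general results. Section~\ref{sec:examples} applies them to censoring and
truncation, and Section~\ref{sec:disc} discusses their limits. All proofs are in
the Supplementary Material that follows the references.

\section{Setup and orthogonal score process}\label{sec:setup}

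\subsection{The incomplete-data model and its scores}

We use the model of EU. The target $X\sim F$ and an auxiliary vector $W\sim G$ are
independent. For known maps $T$ and $B$, one records $Z=T(X,W)$ if $B(X,W)=1$. The
data $Z_1,\dots,Z_n$ are iid from the resulting conditional law $P=P_{F,G}$. We
write $P_{\theta,G}$ when $F=F_\theta$, and $E_n$ for the sample mean.

Let $K$ be a measurable kernel with separable RKHS $\HK$, and put
$K_z=K(z,\cdot)$. A score indexed by $\varphi\in\HK$ has the form
$g_\varphi(z,\theta)=\ip{\varphi}{a_\theta(z)}_K$ and has mean zero when
$F=F_\theta$. More generally we let $a_\theta$ take values in a separable Hilbert
space $\mathcal E$, so that other estimating functions can be appended. Define
\[
\mu(\theta)=E[a_\theta(Z)],\qquad\theta\in\Theta.
\]
The index set $\Theta$ is arbitrary. For measurability we suppose that each
$a_\theta$ is a pointwise limit of a sequence from a fixed countable subfamily,
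and we take approximate optimizers to be measurable.

\medskip\noindent\textbf{Assumption M.}
$\sup_{\theta\in\Theta}E\|a_\theta(Z)\|^4\le M^4$.

\medskip
Let $\mathcal P_0(M)$ be the set of all laws that satisfy Assumption~M and have
$\mu(\theta_0)=0$ for some $\theta_0\in\Theta$. The test does not use the value of
$M$.

If $K$ is bounded, the EU scores for double truncation and for current status data
are bounded, so Assumption~M holds for every family and every $G$. For an
arbitrary scheme $(T,B)$ one can take the pair $(\theta,G)$ as the index and use
the full score of EU,
\begin{equation}\label{eq:full}
a_{\theta,G}(z)=K_z-\int K_y\,dP_{\theta,G}(y),
\end{equation}
which is also bounded. Thus every null hypothesis in this model is contained in
some $\mathcal P_0(M)$.

\begin{example}[A quadratic family with complete data]\label{ex:cone}
Let $Z=X\in[0,1]$ and $e_j(x)=\sqrt2\cos\{\pi(j+1)x\}$, $j\ge0$. Fix $d\ge2$, put
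$e=(e_0,\dots,e_d)'$, and let $\iota$ be the first unit vector of $\R^d$. For
$\theta$ in a small closed ball about $0\in\R^d$ define
\[
f_\theta=1+c(\theta)'e,\qquad
c(\theta)=\big(|\theta|^2,\;2\theta_1\theta-|\theta|^2\iota\big)\in\R^{1+d}.
\]
The map $c$ sends $\R^d$ onto the cone $\{(|y|,y):y\in\R^d\}$. Let
$K(x,y)=\sum_j\pi_je_j(x)e_j(y)$, where $\pi_j=1$ for $j\le d$ and the other
weights are positive with sum one. Take $a_\theta(x)=K_x-\int K_y\,dF_\theta(y)$.
The value $\theta_0=0$ is identified, but its information matrix is zero.
$\square$
\end{example}

\begin{proposition}\label{prop:fail}
In Example~\ref{ex:cone} with $\theta_0=0$, apply the EU test at nominal level
$\alpha\in(0,1)$, with the maximum likelihood estimator and their empirical score
projection. The lower limit of its rejection probability as $n\to\infty$ tends to
one as $d\to\infty$.
\end{proposition}

\subsection{The bias set and the orthogonalizing operator}

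There is one tuning parameter $k\ge2$. Put $m=\lceil n/k^2\rceil$ and
$r=k/\sqrt m$, and suppose that $4m\le n$. Split the sample into two pilot blocks
of size $m$ and a main block of size $N=n-2m$. Denote the three block averages by
$E_1,E_2,E_3$ and the pilot data by $\mathcal D$.

On the first block choose $\tilde\theta$ with
$\|E_1a_{\tilde\theta}\|\le\inf_\theta\|E_1a_\theta\|+1/n$, and put
$d_\theta=a_{\tilde\theta}-a_\theta$. On the second block form
\begin{align*}
\hat\Theta&=\{\theta\in\Theta:\|E_2a_\theta\|<r\},\\
\hat{\mathcal B}&=\bigcup_{\theta\in\hat\Theta}
\big\{b\in\mathcal E:\|b-E_2d_\theta\|^2\le r^2(E_2\|d_\theta\|^2+r)\big\}.
\end{align*}
Let $\hat\Omega$ be a feasible self-adjoint operator that comes within $1/n$ of
the value of the program
\begin{equation}\label{eq:program}
\text{maximize }E_2\ip{a_{\tilde\theta}}{\Omega a_{\tilde\theta}}
\quad\text{subject to}\quad 0\preceq\Omega\preceq\Id,\quad
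\ip{b}{\Omega b}\le\frac1{k^2n}\ \ \text{for all }b\in\hat{\mathcal B}.
\end{equation}
The zero operator is always feasible.

\subsection{RKHS aggregation and bootstrap}

Let $\hat D:\mathcal E\to\HK$ be any linear map of norm at most one computed from
$\mathcal D$. Except in Corollary~\ref{cor:regular}, one may read $\mathcal E=\HK$
and $\hat D=\Id$. Define
\[
\hat h=\hat D\hat\Omega a_{\tilde\theta},\qquad
\hat\Pi^\perp\varphi=\ip{\varphi}{\hat h}_K,\qquad
\hat Q_K=\sup_{\|\varphi\|_K\le1}\big(E_3\hat\Pi^\perp\varphi\big)^2.
\]
With sums over the main block, the statistic and its bootstrap version are
\[
\hat Q_K=\frac1{N^2}\sum_{i,j}\ip{\hat h(Z_i)}{\hat h(Z_j)}_K,\qquad
\hat Q_K^*=\frac1{N^2}\sum_{i,j}\omega_i\omega_j\ip{\hat h(Z_i)}{\hat h(Z_j)}_K.
\]
The multipliers $\omega_i$ are iid and independent of the data, with mean zero,
variance one and $E|\omega_1|^3<\infty$. Write $P^*$ for probability given the
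data. Put $R_n=(N\hat Q_K)^{1/2}$ and $R_n^*=(N\hat Q_K^*)^{1/2}$, and let
$\hat c$ be the $(1-\alpha)$-quantile of $R_n^*$ under $P^*$. The test
\begin{equation}\label{eq:test}
\text{rejects if}\quad R_n>\hat c+3/k\quad\text{or}\quad\hat\Theta=\emptyset.
\end{equation}

\section{General asymptotic results}\label{sec:general}

\subsection{Main result}

Let $\Gamma_n=E[\hat h(Z)\otimes\hat h(Z)\mid\mathcal D]$, where $Z$ is a new
observation, and let $\lambda_n$ be its largest eigenvalue. Given $\mathcal D$,
let $S_n$ be a centered Gaussian element of $\HK$ with covariance $\Gamma_n$, and
let $H_n$ be the distribution function of $\|S_n\|$. Put
\[
\delta_n=k^{-2}+k^3n^{-1/2}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $M$ and $E|\omega_1|^3$, such that the
following hold for every family $\{a_\theta:\theta\in\Theta\}$ and every
$P\in\mathcal P_0(M)$.

(i) With probability at least $1-C\delta_n$, for all $x\in\R$,
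\begin{align}
H_n(x-2/k)-C\delta_n&\le P(R_n\le x\mid\mathcal D)\le H_n(x+2/k)+C\delta_n,
\label{eq:null}\\
H_n(x-1/k)-C\delta_n&\le P^*(R_n^*\le x)\le H_n(x+1/k)+C\delta_n.\label{eq:boot}
\end{align}

(ii) For every $\alpha\in(0,1)$, the test \eqref{eq:test} satisfies
\[
\alpha-C\delta_n-C\,E\min\{1,(k\lambda_n)^{-2/5}\}
\le P(\text{\rm reject})\le\alpha+C\delta_n.
\]
\end{theorem}

So the test has uniform asymptotic level $\alpha$ whenever $k\to\infty$ and
$k=o(n^{1/6})$. For $k=n^{1/10}$ the excess size is $O(n^{-1/5})$. The level is
asymptotically exact as soon as $k\lambda_n\to\infty$ in probability.

The theorem would be of little use if $\hat\Omega$ discarded more than necessary.
We next determine what it discards. The tangent cone of $\mu(\Theta)$ at zero is
\[
\mathcal C=\Big\{v\in\mathcal E:\inf_\theta\|\mu(\theta)-tv\|=o(t)
\text{ as }t\downarrow0\Big\}.
\]
Let $\mathcal V$ be its closed linear span, and let $\Pi$ be the orthogonal
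projection onto $\mathcal V^\perp$.

\medskip\noindent\textbf{Assumption L.} There are a function $\Psi$ with
$E\Psi^2(Z)<\infty$ and a constant $\gamma\in(0,1]$ such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Theta\subset\R^p$ is bounded and
$\|a_\theta(z)-a_{\theta'}(z)\|\le\Psi(z)|\theta-\theta'|$;
\item for each $\theta$,
$\|a_\theta(Z)-a_{\theta_0}(Z)\|\le\Psi(Z)\|\mu(\theta)\|^\gamma$ almost surely;
\item for each $\varphi\in\mathcal V^\perp$ there are $C_\varphi,\gamma_\varphi>0$
with $|\ip{\varphi}{\mu(\theta)}|\le C_\varphi\|\mu(\theta)\|^{1+\gamma_\varphi}$
for all $\theta$.
\end{enumerate}

Part (ii) asks that the score be identified; the parameter need not be. The
exponents may be arbitrarily small and are not used by the test. For the limit
theory we take
\begin{equation}\label{eq:k}
k\to\infty,\qquad\log k=o(\log n).
\end{equation}

\begin{theorem}\label{thm:limit}
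Let $P\in\mathcal P_0(M)$ satisfy Assumption~L, let \eqref{eq:k} hold, and let
$\hat D\to_PD$ in operator norm for a fixed $D$. Put $h=D\Pi a_{\theta_0}$ and
$\Pi^\perp\varphi=\ip{\varphi}{h}_K$, and let $S_\infty$ be centered Gaussian with
covariance $E[h\otimes h]$. Then
\begin{equation}\label{eq:A2}
\sup_{\|\varphi\|_K\le1}\big|E_3\hat\Pi^\perp\varphi-E_n\Pi^\perp\varphi\big|
=o_P(n^{-1/2}),\qquad n\hat Q_K\to_d\|S_\infty\|^2.
\end{equation}
Given the data, $n\hat Q_K^*$ has the same limit law in probability. If
$E\|h\|^2>0$, the rejection probability tends to $\alpha$.

If L(iii) is weakened to $\ip{\varphi}{\mu(\theta)}=o(\|\mu(\theta)\|)$ as
$\|\mu(\theta)\|\to0$, there is a sequence $\bar k_n\to\infty$ such that these
conclusions hold whenever also $k\le\bar k_n$.
\end{theorem}

The first relation in \eqref{eq:A2} is the expansion that EU assume in A2.

\subsubsection{Sufficient conditions for Assumption L}

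A set is semianalytic if it is locally a finite union of sets defined by finitely
many analytic equations and inequalities. Boxes, balls and simplices are examples.

\begin{proposition}\label{prop:L}
Let $P\in\mathcal P_0(M)$, let $\Theta$ be compact and semianalytic, and let L(i)
hold. Then Assumption~L holds in each of the following cases.

(a) The map $\mu$ extends real-analytically to a neighborhood of $\Theta$, and
$a_\theta=a_{\theta_0}$ almost surely whenever $\mu(\theta)=0$.

(b) For some positive constants $c,C,q,\epsilon$ and some $\mathcal E$-valued
polynomial $\bar\mu$,
\[
\|\mu(\theta)\|\ge c|\theta-\theta_0|^q,\qquad
\|\mu(\theta)-\bar\mu(\theta)\|\le C|\theta-\theta_0|^{q+\epsilon},
\qquad\theta\in\Theta.
\]
In case (b), $\mathcal V$ has finite dimension.
\end{proposition}

The next result recovers the influence function of EU, namely
$a^0_{\theta_0}+bI^{-1}l_{\theta_0}$. Here $a^0_\theta$ represents their score
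$g_\varphi$, $l_\theta$ is the likelihood score, $I$ is the information matrix,
and $b$ is the derivative of $Ea^0_\theta$ at $\theta_0$.

\begin{corollary}[Regular models]\label{cor:regular}
Let $a_\theta=(a^0_\theta,l_\theta)\in\HK\oplus\R^p$ satisfy M and L(i), with
$\Theta$ compact. Suppose that the only zero of $\mu$ is an interior point
$\theta_0$, where $\mu$ has derivative $(b,-I)$ with $I$ nonsingular. Given
consistent pilot estimators $\hat b$ and $\hat I$, put
$\hat D_0(x,y)=x+\hat b\hat I^{-1}y$ and $\hat D=\hat D_0/\|\hat D_0\|$. If
$k\to\infty$ slowly enough, then
\[
\|\hat D_0\|^2\,n\hat Q_K
=n\big\|E_n[a^0_{\theta_0}+bI^{-1}l_{\theta_0}]\big\|_K^2+o_P(1).
\]
\end{corollary}

Under A2 the EU statistic has the same expansion. The scale factor is shared by
the bootstrap, so no local power is lost in regular models.

\paragraph{Continuation of Example~\ref{ex:cone}: the limit.}
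Here $\mu$ is a polynomial and $\|\mu(\theta)\|=\sqrt2|\theta|^2$, so
Proposition~\ref{prop:L} applies. The space $\mathcal V$ is spanned by
$e_0,\dots,e_d$. Hence $n\hat Q_K\to_d\sum_{j>d}\pi_j\xi_j^2$, with $\xi_j$ iid
standard normal, and the level tends to $\alpha$ for every $d$. $\square$

\subsection{Computation of the test}

Program \eqref{eq:program} is convex, with objective and bias constraints linear
in $\Omega$. It is solved once, and the bootstrap then uses a fixed Gram matrix.
For finite $\Theta$ it is finite-dimensional. Indeed, compressing $\Omega$ to the
span of the centers $E_2d_\theta$ and the second-block vectors
$a_{\tilde\theta}(Z_i)$ preserves feasibility and the objective. For a continuum
of parameters there are infinitely many centers, and we make no claim about the
cost.

\subsection{Asymptotic power properties}

\subsubsection{Global power}

\begin{proposition}\label{prop:global}
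Let $P$ satisfy Assumption~M and put
$\rho=\sqrt m\,E\sup_\theta\|E_2a_\theta-\mu(\theta)\|$. If
$\inf_\theta\|\mu(\theta)\|\ge2k^2/\sqrt n$, then
$P(\text{\rm reject})\ge1-\rho/k$. For the full score \eqref{eq:full},
$\rho\le M$. Under L(i), $\rho$ is bounded by a constant depending only on $M$,
$E\Psi^2$ and $\Theta$.
\end{proposition}

Since $k$ may diverge arbitrarily slowly, the detection radius is $n^{-1/2}$ up to
an arbitrarily slowly growing factor.

\begin{remark}
A test with uniformly exact level cannot in general avoid that factor. Consider
the null densities $1+\theta^2e_0$. Any subsequential limit of the power against
$1+ce_0/\sqrt n$ is a power function in the model $N(c,1)$
\citep[Theorem~15.1]{vdV1998}, and is therefore analytic in $c$. If it equals
$\alpha$ for $c\ge0$, it equals $\alpha$ for all $c<0$ too. $\square$
\end{remark}

\subsubsection{Local power}

We say that laws $P_n$ approach $P$ with score $s$ if
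$\int\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\}^2\to0$.

\begin{corollary}\label{cor:local}
Under the conditions of Theorem~\ref{thm:limit}, let $P_n$ approach $P$ with score
$s$. Then $n\hat Q_K\to_d\|S_\infty+E[hs]\|^2$ under $P_n$. If $E\|h\|^2>0$, the
power tends to $P(\|S_\infty+E[hs]\|>c_\alpha)$, where $c_\alpha$ is the
$(1-\alpha)$-quantile of $\|S_\infty\|$.
\end{corollary}

\section{Examples: general censoring and truncation}\label{sec:examples}

\subsection{One score for all designs}

Let $X$ take values in a Euclidean Borel set $\mathcal X$ with a reference
probability measure $\nu$. Given $W=w$, call $J=\{x:B(x,w)=1\}$ the \emph{window}.
The level sets of $T(\cdot,w)$ divide it into \emph{cells}. Following
\citet{Turnbull1976}, we consider the schemes in which an observation $z$ reveals
its cell $A=A(z)$, and the window is determined by an observed, possibly empty,
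subvector $W^o$ of $W$. Outside a $\nu$-null subset of each window, every cell is
assumed to be a singleton or to have positive measure. Write $\nu(\psi\mid A)$ for
the $\nu$-average of $\psi$ over $A$, read as $\psi(x)$ when $A=\{x\}$. These
averages are assumed measurable in $z$.

With left truncation at $u$ and right censoring, $J=[u,\infty)$, and $A$ is
$\{y\}$ or $(y,\infty)$. With double truncation, $J=[u,v]$ and $A=\{x\}$. With
current status or other interval-censored data, $A$ is the part of the window
between two consecutive inspections. Double censoring is covered as well.

For a density $f$ with respect to $\nu$, the conditional likelihood is
$L_f(z)=\nu(f\mid A)/\nu(f\mid J)$. Write $L_\theta$ when $f=f_\theta$. Let $\eta$
be the law of $T(X',W')$, where $W'$ has the law of $W$ given $B=1$ and, given
$W'$, the variable $X'$ has law $\nu(\cdot\mid J)$. Conditioning on $W$ shows that
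$dP_{F,G}=L_f\,d\eta$. For a function $\varphi(x,w^o)$ define
\begin{equation}\label{eq:score}
\Delta_\varphi(z)=\nu(\varphi(\cdot,w^o)\mid A)-\nu(\varphi(\cdot,w^o)\mid J),
\qquad g_\varphi(z,\theta)=\frac{\Delta_\varphi(z)}{L_\theta(z)}.
\end{equation}
Since $\int\Delta_\varphi\,d\eta=0$, this score has mean zero under
$P_{\theta,G}$, and it does not involve $G$. Let $\Delta(z)\in\HK$ represent
$\varphi\mapsto\Delta_\varphi(z)$. In this section $a_\theta=\Delta/L_\theta$ and
$\hat D=\Id$.

\medskip\noindent\textbf{Assumption E.} (i) $K$ is a bounded kernel on the pairs
$(x,w^o)$ whose mean embedding is injective on finite signed measures. (ii)
$\Theta\subset\R^p$ is compact and semianalytic. The map $\theta\mapsto f_\theta$
is real-analytic near $\Theta$, with values in the bounded measurable functions
under the supremum norm, and $\inf_{\theta,x}f_\theta(x)>0$.

\medskip
Gaussian and Laplace kernels satisfy (i). Part (ii) holds if $f_\theta(x)$ is
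positive and jointly analytic on a compact observation range, with the lifetimes
beyond the end of follow-up merged into one atom. Weibull, lognormal and
generalized gamma families qualify on a range bounded away from zero, and so do
their finite mixtures. No form of identification is assumed.

\begin{proposition}\label{prop:ident}
Under Assumption~E, let $F$ have a density $f$ with respect to $\nu$. For every
$G$, $\mu(\theta)=0$ if and only if $L_f=L_\theta$ $\eta$-almost everywhere.
\end{proposition}

The last condition says that $F$ and $F_\theta$ give the observations the same law
given $W$. Because our test functions may depend on the window, the uniqueness
condition that EU impose under double truncation is not needed.

\subsection{Limit, consistency and uniformly exact level}

For a positive trace-class operator $\Sigma$, let $t_j(\Sigma)$ be the sum of its
eigenvalues after the $j$ largest. Let $\Sigma_G=E_{\nu,G}[\Delta\otimes\Delta]$,
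computed with $F=\nu$. We shall use the condition that, for some positive
constants,
\begin{equation}\label{eq:spec}
c\,j^{-b_1}\le t_j(\Sigma_G)\le C j^{-b_2},\qquad j\ge1.
\end{equation}

\begin{theorem}\label{thm:schemes}
Let Assumption~E and \eqref{eq:k} hold. Let $G$ be any law under which an
observation is recorded with positive probability.

(i) For every $\theta_0\in\Theta$, the conclusions of Theorem~\ref{thm:limit} and
Corollary~\ref{cor:local} hold at $P_{\theta_0,G}$.

(ii) The test is consistent against every density $f$ such that
$\eta(L_f\ne L_\theta)>0$ for all $\theta\in\Theta$.

(iii) If \eqref{eq:spec} holds and $\log k/\log\log n\to\infty$, then
\[
\sup_{\theta_0\in\Theta}\big|P_{\theta_0,G}(\text{\rm reject})-\alpha\big|\to0.
\]
\end{theorem}

The choice $k=\exp\sqrt{\log n}$ serves for all families and all three parts. Part
(iii) includes overfitted mixtures, and parameters that drift toward a singular
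point at any rate. The upper bound on the size is also uniform in $G$, by
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:spec}
Let $\mathcal X$ be a compact interval, let $\nu$ be uniform apart from possible
atoms at the endpoints, and let $W^o$ be bounded. Let $K$ be a product of
univariate Laplace kernels. Suppose that, with positive $G$-probability, a fixed
open subinterval of $\mathcal X$ lies in the window and its points are observed
exactly. Then \eqref{eq:spec} holds.
\end{lemma}

Under double truncation, and under left truncation with right censoring, the last
hypothesis only asks that the period of observation within $\mathcal X$ have
positive length with positive probability.

\subsection{The directions that are lost}

Fix $P=P_{\theta_0,G}$. Consider an analytic arc $\theta(t)\in\Theta$, $t\ge0$,
such that in $L_\infty(P)$
\[
L_{\theta(t)}/L_{\theta_0}=1+t^js+O(t^{j+1}),\qquad j\ge1,\quad s\ne0.
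\]
Call such an $s$ a generalized score, and let $\mathcal T$ be the linear span of
all generalized scores. At a regular point $\mathcal T$ is the usual score space.
Let $\mathcal S$ be the closure in $L_2(P)$ of the functions
$g_\varphi(\cdot,\theta_0)$ with $\varphi$ bounded and measurable. It contains the
conditional scores of all bounded perturbations of $f_{\theta_0}$. As in
\citet{MS1990}, we compare tests through the curvature of their local power.

\begin{theorem}\label{thm:opt}
Let Assumption~E and \eqref{eq:k} hold.

(i) Suppose that $\theta_0$ is the only zero of $\mu$. Then $\mathcal T$ is a
finite-dimensional subspace of $\mathcal S$. For every
$s\in\mathcal S\setminus\mathcal T$, the limiting power of \eqref{eq:test} at the
score $cs$ is $\alpha+\kappa_sc^2+o(c^2)$ as $c\to0$, with $\kappa_s>0$. It tends
to one as $|c|\to\infty$.

(ii) Take any sequence of tests of asymptotic level $\alpha$ uniformly over
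$\theta$ and $G$. Suppose that its local power at $P$ has a limit
$\beta(s)\ge\alpha$ for all $s\in\mathcal T$. Then $\beta(cs)=\alpha+o(c^2)$ as
$c\to0$, for every $s\in\mathcal T$.
\end{theorem}

Part (ii) needs no identification. When $E\|h\|^2>0$, our test belongs to the
class considered there, by Theorem~\ref{thm:main}, Corollary~\ref{cor:local} and
Anderson's inequality.

\section{Discussion}\label{sec:disc}

In EU, regularity of the null model is needed for the test to be valid. In the
construction above, validity holds for every null model, and regularity serves
only to describe how much of the score process is retained.

The results have several limits. They concern a modified statistic, as
Proposition~\ref{prop:fail} shows they must, and they use fourth moments where EU
use second moments. The limit is identified only for finite-dimensional
parameters, and Section~\ref{sec:examples} requires densities bounded above and
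below. The tangent cone can span the whole score space, as may happen in an
overfitted mixture. Then $S_\infty=0$. Theorem~\ref{thm:schemes}(iii) still gives
the exact level, but our only power guarantee is Proposition~\ref{prop:global}.
Finally, the constants have not been optimized and we report no simulations. The
choice of $k$ in samples of moderate size remains to be studied.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

Section~\ref{S:lemmas} contains two auxiliary lemmas. Section~\ref{S:general}
proves the general results, and Section~\ref{S:examples} proves those on the
examples. Constants may change from line to line. The norm of an operator is its
operator norm.

\section{Two auxiliary lemmas}\label{S:lemmas}

The first lemma is a standard application of Lindeberg's method.

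\begin{lemma}\label{lem:balls}
Let $Y_1,\dots,Y_N$ be independent centered elements of a separable Hilbert space,
and let $\Gamma'$ be the covariance of their sum $Y$. Let $S$ be centered Gaussian
with covariance $\Gamma$. For all $u>0$ and $x\in\R$,
\[
P(\|S\|\le x-u)-\varepsilon\le P(\|Y\|\le x)\le P(\|S\|\le x+u)+\varepsilon,
\]
where, for an absolute constant $C$,
\[
\varepsilon=Cu^{-3}\sum_iE\|Y_i\|^3
+Cu^{-2}\big\{|\tr(\Gamma'-\Gamma)|+\|\Gamma'-\Gamma\|\big\}.
\]
\end{lemma}

\pf{Lemma~\ref{lem:balls}}
Fix a smooth $\chi:\R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on
$[1,\infty)$. For $x\ge0$ put $\psi(y)=\chi\{(\|y\|-x)/u\}$. This function lies
between the indicators of the closed balls of radii $x$ and $x+u$. Its derivatives
vanish unless $\|y\|\ge u/2$. Hence its third derivative is bounded by $Cu^{-3}$,
and its Hessian has the form $c_1\Id+c_2\,y\otimes y/\|y\|^2$ with
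$|c_1|,|c_2|\le Cu^{-2}$.

Replace the $Y_i$ one at a time by independent centered Gaussian elements $Y_i'$
with the same covariances. We have $E\|Y_i'\|^3\le CE\|Y_i\|^3$, so Taylor's
formula gives $|E\psi(Y)-E\psi(S')|\le Cu^{-3}\sum_iE\|Y_i\|^3$, where
$S'=\sum_iY_i'$. With $S$ and $S'$ independent, Gaussian integration by parts
gives
\[
E\psi(S')-E\psi(S)=\frac12\int_0^1
E\tr\big\{(\Gamma'-\Gamma)\nabla^2\psi(\sqrt t\,S'+\sqrt{1-t}\,S)\big\}\,dt.
\]
By the form of the Hessian, $|E\psi(Y)-E\psi(S)|\le\varepsilon$. This gives the
upper bound for $x\ge0$ and, with $x-u$ in place of $x$, the lower bound for
$x\ge u$. The remaining cases are trivial. $\square$

\begin{lemma}\label{lem:pilot}
Under M and L(i), $\sqrt m\,E\sup_\theta\|E_ja_\theta-\mu(\theta)\|\le C$ for
$j=1,2$, where $C$ depends only on $M$, $E\Psi^2$ and $\Theta$. If moreover
$\mu(\theta_0)=0$ and L(ii) and \eqref{eq:k} hold, then with probability tending
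to one:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\|\mu(\tilde\theta)\|\le r$ and
$\{\|\mu\|\le r/2\}\subset\hat\Theta\subset\{\|\mu\|\le2r\}$;
\item the Hausdorff distance between $\hat{\mathcal B}$ and
$\mu(\tilde\theta)-\mu(\hat\Theta)$ is at most $r^{1+\gamma/3}$.
\end{enumerate}
The convergence is uniform over laws with common $M$ and $\gamma$ and a common
bound on $E\Psi^2$.
\end{lemma}

\pf{Lemma~\ref{lem:pilot}}
Let $\theta_1\in\Theta'\subset\Theta$ and suppose that almost surely
$\|a_\theta-a_{\theta_1}\|\le\epsilon\Psi$ for all $\theta\in\Theta'$. Symmetrize
the empirical process of the functions $a_\theta-a_{\theta_1}$ with Rademacher
signs. Given the data, the norms of its increments are sub-Gaussian for the
empirical $L_2$ distance \citep[Theorem~4.7]{LT1991}. By L(i), $\Theta'$ is
covered by $(1+C/t)^p$ balls of radius $t(E_j\Psi^2)^{1/2}$ in that distance.
Dudley's entropy bound holds equally for norms of increments
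\citep[Theorem~11.1 and Remark~11.5]{LT1991}, and yields
\begin{equation}\label{eq:chain}
\sqrt m\,E\sup_{\theta\in\Theta'}\|(E_j-E)(a_\theta-a_{\theta_1})\|
\le C(E\Psi^2)^{1/2}\,\epsilon\sqrt{\log(2+1/\epsilon)}.
\end{equation}
The first claim follows with $\Theta'=\Theta$, because
$\sqrt m\,E\|(E_j-E)a_{\theta_1}\|\le M$.

By Markov's inequality, $\sup_\theta\|E_ja_\theta-\mu(\theta)\|\le r/4$ for
$j=1,2$ with probability at least $1-C/k$. This gives the inclusions in (a), and
also $\|\mu(\tilde\theta)\|\le r/2+1/n\le r$.

By continuity in $\theta$, the exceptional null set in L(ii) can be chosen free of
$\theta$. Apply \eqref{eq:chain} with $\Theta'=\{\|\mu\|\le2r\}$,
$\theta_1=\theta_0$ and $\epsilon=(2r)^\gamma$. On the event (a) this set contains
$\tilde\theta$ and $\hat\Theta$. Since $m^{-1/2}\le r\to0$, the centers
$E_2d_\theta$ are within $O_P(r^{1+\gamma/2})$ of $\mu(\tilde\theta)-\mu(\theta)$,
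uniformly on $\hat\Theta$. There $\|d_\theta\|\le2(2r)^\gamma\Psi$, so the radii
are at most $r\{4(2r)^{2\gamma}E_2\Psi^2+r\}^{1/2}=O_P(r^{1+\gamma/2})$. This
proves (b). All bounds depend only on the stated constants. $\square$

\section{Proofs of general results}\label{S:general}

Put $\tau=1/(k\sqrt n)$. Since $\hat\Omega^2\preceq\hat\Omega$,
\begin{equation}\label{eq:kill}
\|\hat\Omega b\|\le\tau\qquad\text{for all }b\in\hat{\mathcal B}.
\end{equation}

\pf{Theorem~\ref{thm:main}}
\emph{Step 1: the bias.} Condition on the first block and write
$d=d_{\theta_0}$. Then $Ed=\mu(\tilde\theta)$ and $E\|d\|^4\le16M^4$. By
Chebyshev's inequality, the events
\[
\|E_2a_{\theta_0}\|\ge r,\qquad\|E_2d-Ed\|^2>r^2E\|d\|^2,\qquad
E\|d\|^2>E_2\|d\|^2+r
\]
have probabilities at most $M^2/k^2$, $1/k^2$ and $16M^4/k^2$. Let $\mathcal A$ be
the event that none of them occurs. On $\mathcal A$ we have
$\theta_0\in\hat\Theta$ and $\mu(\tilde\theta)\in\hat{\mathcal B}$. By
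\eqref{eq:kill}, the vector
$\bar h=E[\hat h(Z)\mid\mathcal D]=\hat D\hat\Omega\mu(\tilde\theta)$ then
satisfies
\begin{equation}\label{eq:bias}
\sqrt n\,\|\bar h\|\le1/k.
\end{equation}

\emph{Step 2: the statistic.} Condition on $\mathcal D$, and note that
$E[\|\hat h\|^4\mid\mathcal D]\le M^4$. Apply Lemma~\ref{lem:balls} with $u=1/k$,
$Y_i=\{\hat h(Z_i)-\bar h\}/\sqrt N$ and $\Gamma=\Gamma_n$. Here
$\Gamma_n-\Gamma'=\bar h\otimes\bar h$ and $N\ge n/2$. So on $\mathcal A$ we have
$\varepsilon\le Ck^3/\sqrt n$ and $|R_n-\|Y\||\le1/k$. This proves
\eqref{eq:null} on $\mathcal A$.

\emph{Step 3: the bootstrap.} Let $\Gamma'=E_3[\hat h\otimes\hat h]$. Chebyshev's
inequality, for the trace and for the Hilbert--Schmidt norm, shows that
\begin{equation}\label{eq:cov}
|\tr(\Gamma'-\Gamma_n)|+\|\Gamma'-\Gamma_n\|\le k/\sqrt n
\end{equation}
except with probability $C/k^2$. Independent centered variables satisfy
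$E|\sum_i\zeta_i|^{4/3}\le2\sum_iE|\zeta_i|^{4/3}$ \citep{vBE1965}. Hence
$E_3\|\hat h\|^3\le M^3+1$ except with probability $Cn^{-1/3}$, which is at most
$C\delta_n$ because $\delta_n\ge n^{-1/5}$. On these two events apply
Lemma~\ref{lem:balls} given the data, with $u=1/k$ and
$Y_i=\omega_i\hat h(Z_i)/\sqrt N$. This gives \eqref{eq:boot}.

\emph{Step 4: the level.} Let $\varepsilon$ now denote the term $C\delta_n$ in
\eqref{eq:null} and \eqref{eq:boot}, and put
$q_\pm=\inf\{x:H_n(x)\ge1-\alpha\pm\varepsilon\}$. If $1-\alpha\pm\varepsilon$ is
outside $(0,1)$, the corresponding bound in (ii) is trivial. The numbers $q_\pm$
are functions of $\mathcal D$, and \eqref{eq:boot} implies
$q_--1/k\le\hat c\le q_++1/k$. On $\mathcal A$ the set $\hat\Theta$ is not empty,
and \eqref{eq:null} gives
\[
P(R_n>q_-+2/k\mid\mathcal D)\le1-H_n(q_-)+\varepsilon\le\alpha+2\varepsilon.
\]
The upper bound follows. In the same way, on $\mathcal A$,
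\[
P(R_n>q_++4/k\mid\mathcal D)\ge1-H_n(q_++6/k)-\varepsilon
\ge\alpha-2\varepsilon-\kappa,
\]
where $\kappa=\sup_{x\ge0}P(x\le\|S_n\|\le x+6/k\mid\mathcal D)$.

It remains to bound $\kappa$ when $k\lambda_n\ge1$. Put $x_0=(k\lambda_n)^{1/5}$.
For $x>x_0$ the probability is at most $M^2/x_0^2$. For $x\le x_0$ the event
confines $\|S_n\|^2$ to an interval of length at most $48x_0/k$. Now $\|S_n\|^2$
is the sum of $\lambda_n\chi_1^2$ and an independent variable, so the probability
is at most $C\{x_0/(k\lambda_n)\}^{1/2}$. Both bounds are at most
$C(k\lambda_n)^{-2/5}$. $\square$

\pf{Theorem~\ref{thm:limit}}
We have $k/\sqrt n\le r\le k^2/\sqrt n$. Hence $r/k^3\le\tau\le r/k^2$, and
\eqref{eq:k} gives
\begin{equation}\label{eq:scales}
\tau=o(r),\qquad r^{1+c}=o(\tau)\quad\text{for every }c>0.
\end{equation}
We work on the event of Lemma~\ref{lem:pilot}. Write $a=a_{\theta_0}(Z)$, and let
$E_Z$ denote integration over a new observation $Z$ with $\mathcal D$ fixed.

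\emph{Step 1: $\hat\Omega$ removes $\mathcal V$.} Let $v\in\mathcal C$ have norm
one. There are $\theta_n$ with $\mu(\theta_n)=rv/4+o(r)$. For large $n$ both
$\theta_n$ and $\theta_0$ lie in $\hat\Theta$. By Lemma~\ref{lem:pilot}(b), two
points of $\hat{\mathcal B}$ differ by $rv/4+o(r)$. Then \eqref{eq:kill} gives
$\|\hat\Omega v\|\le8\tau/r+o(1)\to0$. Since $\|\hat\Omega\|\le1$, it follows that
$\hat\Omega v\to_P0$ for every $v\in\mathcal V$. By dominated convergence,
\begin{equation}\label{eq:s1}
E_Z\|\hat\Omega(\Id-\Pi)a\|^2\to_P0.
\end{equation}

\emph{Step 2: $\hat\Omega$ retains the rest.} Let $(\varphi_i)$ be an orthonormal
basis of $\mathcal V^\perp$, and let $\Pi_j$ project onto the span of its first
$j$ elements. By L(iii), Lemma~\ref{lem:pilot} and \eqref{eq:scales},
\begin{equation}\label{eq:feas}
\sup_{b\in\hat{\mathcal B}}|\ip{\varphi_i}{b}|
\le2\sup_{\|\mu(\theta)\|\le2r}|\ip{\varphi_i}{\mu(\theta)}|+r^{1+\gamma/3}
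=o(\tau)
\end{equation}
for each $i$. So each $\Pi_j$ is feasible in \eqref{eq:program} with probability
tending to one. Also $\|a_{\tilde\theta}-a_{\theta_0}\|\le r^\gamma\Psi$. Together
with the law of large numbers in the separable Banach space of trace-class
operators, this shows that $E_2[a_{\tilde\theta}\otimes a_{\tilde\theta}]$
converges in probability to $E[a\otimes a]$ in trace norm. The objective therefore
converges to $E\ip{a}{\Omega a}$ uniformly over $\|\Omega\|\le1$. Comparing
$\hat\Omega$ with $\Pi_j$ and letting $j$ increase, we obtain
\begin{equation}\label{eq:s2}
E_Z\ip{a}{\hat\Omega a}\ge E\|\Pi a\|^2-o_P(1).
\end{equation}

\emph{Step 3: conclusion.} Using $\hat\Omega^2\preceq\hat\Omega$, and then
\eqref{eq:s1} and \eqref{eq:s2},
\begin{align*}
E_Z\|(\hat\Omega-\Pi)a\|^2
&\le E_Z\ip{a}{\hat\Omega a}-2E_Z\ip{\Pi a}{\hat\Omega a}+E\|\Pi a\|^2\\
&=E\|\Pi a\|^2-E_Z\ip{a}{\hat\Omega a}+2E_Z\ip{\hat\Omega(\Id-\Pi)a}{a}\le o_P(1).
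\end{align*}
Hence $E_Z\|\hat h-h\|^2\to_P0$. Since $Eh=0$, \eqref{eq:bias} gives, on
$\mathcal A$,
\[
E\big[N\|E_3(\hat h-h)\|^2\mid\mathcal D\big]\le E_Z\|\hat h-h\|^2+k^{-2}.
\]
Moreover $nE\|E_3h-E_nh\|^2=(n/N-1)E\|h\|^2\to0$. This proves the first part of
\eqref{eq:A2}. The second follows from the central limit theorem in Hilbert space.

Next, $\Gamma_n\to_PE[h\otimes h]$ in trace norm. By \eqref{eq:cov},
Lemma~\ref{lem:balls} applies to the bootstrap with $S=S_\infty$, any fixed $u$,
and an error tending to zero in probability. This gives the bootstrap limit. If
$E\|h\|^2>0$, the distribution function of $\|S_\infty\|$ is continuous and
strictly increasing on $[0,\infty)$. So $\hat c$ converges in probability to its
$(1-\alpha)$-quantile. Since $P(\hat\Theta=\emptyset)\to0$, the level tends to
$\alpha$.

Condition L(iii) was used only in \eqref{eq:feas}. Under its weak form, let
$\epsilon_{i,n}\le1$ be the supremum of $|\ip{\varphi_i}{\mu}|/\|\mu\|$ over
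$0<\|\mu\|\le n^{-1/4}$, or zero if that set is empty. Then
$\epsilon_n=\sum_i2^{-i}\epsilon_{i,n}\to0$. If
$k\le\bar k_n:=\min(\log n,\epsilon_n^{-1/4})$, then $2r\le n^{-1/4}$ eventually
and $k^3\epsilon_{i,n}\to0$ for each $i$. So \eqref{eq:feas} still holds.
$\square$

\medskip
We use two classical facts of real analytic geometry.

\emph{The {\L}ojasiewicz inequality} \citep[Theorem~6.4 and Remark~6.5]{BM1988}.
If $\psi_1,\psi_2$ are continuous subanalytic functions on a compact set and
$\psi_1^{-1}(0)\subset\psi_2^{-1}(0)$, then $|\psi_2|\le C|\psi_1|^\gamma$ for
some $C,\gamma>0$. Functions with semianalytic graphs are subanalytic, and
$\psi_2$ may be the distance to $\psi_1^{-1}(0)$.

\emph{Curve selection} \citep{Loj1965}. If $\theta^*$ is in the closure of a
semianalytic set, there is an analytic arc with $\theta(0)=\theta^*$ that lies in
the set for small $t>0$.

\pf{Proposition~\ref{prop:L}}
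(a) The function $\|\mu\|^2$ is analytic. Let $\Theta_0$ be its zero set in
$\Theta$. The {\L}ojasiewicz inequality gives
$\operatorname{dist}(\theta,\Theta_0)\le C\|\mu(\theta)\|^\gamma$, and we may take
$\gamma\le1$. Comparing $a_\theta$ with the score at a nearest point of $\Theta_0$
gives L(ii), after multiplying $\Psi$ by a constant.

Consider an analytic arc in $\Theta$ that starts in $\Theta_0$ and does not stay
there. Along it $\mu(\theta(t))=t^jv+O(t^{j+1})$ for some $j\ge1$ and $v\ne0$, and
clearly $v\in\mathcal C$. Let $\mathcal V'\subset\mathcal V$ be the closed span of
all such leading coefficients.

Fix $\varphi\perp\mathcal V'$. Put $\psi=|\ip{\varphi}{\mu}|/\|\mu\|$ on
$\Theta\setminus\Theta_0$ and $\psi=0$ on $\Theta_0$. The graph of $\psi$ is
semianalytic. Suppose that $\psi$ is discontinuous at some
$\theta^*\in\Theta_0$. Then for some $c>0$ the point $\theta^*$ lies in the
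closure of
\[
\{\theta\in\Theta:\ip{\varphi}{\mu(\theta)}^2>c^2\|\mu(\theta)\|^2\}.
\]
Curve selection gives an arc whose leading coefficient satisfies
$|\ip{\varphi}{v}|\ge c\|v\|>0$, a contradiction. So $\psi$ is continuous, and the
{\L}ojasiewicz inequality gives $\psi\le C_\varphi\|\mu\|^{\gamma_\varphi}$. This
proves L(iii). The same bound shows that $\varphi\perp\mathcal C$, so
\begin{equation}\label{eq:arcs}
\mathcal V=\mathcal V'.
\end{equation}

(b) The lower bound gives L(ii). The two bounds together give
$\|\mu-\bar\mu\|\le C\|\mu\|^{1+\epsilon/q}$. This is at most $\|\mu\|/2$ on the
intersection $\Theta'$ of $\Theta$ with a small closed ball about $\theta_0$.
Outside $\Theta'$, $\|\mu\|$ is bounded away from zero. Hence $\mu(\Theta)$ and
$\bar\mu(\Theta')$ have the same tangent cone at zero. The argument for L(iii) in
(a) applies to $\bar\mu$ on $\Theta'$, and the bound on $\|\mu-\bar\mu\|$
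transfers its conclusion to $\mu$. Finally, $\mathcal V$ lies in the span of the
coefficients of $\bar\mu$. $\square$

\pf{Corollary~\ref{cor:regular}}
The derivative $(b,-I)$ is injective. By compactness and uniqueness of the zero,
$\|\mu(\theta)\|\ge c|\theta-\theta_0|$, which gives L(ii). Since $\theta_0$ is
interior, $\mathcal V$ is the range of the derivative, and the weak form of L(iii)
holds. The map $D_0(x,y)=x+bI^{-1}y$ vanishes on $\mathcal V$, so $D_0\Pi=D_0$.
Apply Theorem~\ref{thm:limit} with $D=D_0/\|D_0\|$. $\square$

\pf{Proposition~\ref{prop:global}}
The hypothesis implies $\inf_\theta\|\mu(\theta)\|\ge2r$. If $\hat\Theta$ is not
empty, then $\sup_\theta\|E_2a_\theta-\mu(\theta)\|>r$. By Markov's inequality
this has probability at most $\rho/k$. For the full score,
$E_2a_\theta-\mu(\theta)$ does not depend on the index, so $\rho\le M$. The last
claim is part of Lemma~\ref{lem:pilot}. $\square$

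\pf{Corollary~\ref{cor:local}}
The product laws are contiguous. So the expansion in \eqref{eq:A2}, the
convergence of $\hat c$, and the negligibility of $\{\hat\Theta=\emptyset\}$
persist under $P_n$. The log-likelihood ratio is
$\sqrt nE_ns-Es^2/2+o_P(1)$. Le Cam's third lemma then gives
$\sqrt nE_nh\to_dS_\infty+E[hs]$ under $P_n$. $\square$

\section{Proofs of the examples}\label{S:examples}

\subsection{Proof for the quadratic family}

\pf{Proposition~\ref{prop:fail}}
The linear family $1+c'e$ is regular, with identity information at $c=0$. Let
$(\xi_0,\xi)\in\R^{1+d}$ be the standard normal limit of $\sqrt nE_ne$. The
estimator $c(\hat\theta)$ maximizes the likelihood of this family over a set that
agrees near zero with the cone $\{(|y|,y)\}$. The quadratic expansion of the
log-likelihood and the argmax theorem show, as in \citet{Chernoff1954}, that
$\sqrt n\,c(\hat\theta)$ converges jointly with the empirical process to the point
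of the cone nearest to $(\xi_0,\xi)$. That point is almost surely unique, and
equals
\[
\tfrac12(\xi_0+|\xi|)_+\,(1,\xi/|\xi|).
\]

The Jacobian of $c$ has rank $d$ when $\theta_1\ne0$, while $\theta_1=0$ gives
only the ray through $(1,-\iota)$. Let $\mathcal A_n$ be the event that
$\hat\theta$ is interior and $\hat\theta_1\ne0$. On $\mathcal A_n$ the score
equation holds, so the EU statistic equals $n\|E_na_{\hat\theta}\|_K^2$. It is
therefore at least $n|E_ne-c(\hat\theta)|^2$, whose limit is $(|\xi|-\xi_0)^2/2$
when $\xi_0+|\xi|>0$.

On $\mathcal A_n$, the EU bootstrap statistic has conditional mean equal to the
mean squared residual in the least-squares regression of $a_{\hat\theta}(X_i)$ on
$l_{\hat\theta}(X_i)$. The regressors span the functions $v'e/f_{\hat\theta}$,
with $v$ in a hyperplane of $\R^{1+d}$. Also $f_{\hat\theta}\to_P1$ uniformly and
$E_n[ee']\to_P\Id$. Use the projection of $e/f_{\hat\theta}$ on that hyperplane as
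a candidate fit. The mean squared residual is then seen to be at most
$1+\sum_{j>d}\pi_j+o_P(1)=2+o_P(1)$. By Markov's inequality the critical value is
at most $2/\alpha+o_P(1)$. The portmanteau theorem bounds the lower limit of the
rejection probability from below by
\[
P\big(\xi_0+|\xi|>0,\ |\xi|-\xi_0>2/\sqrt\alpha\big),
\]
which tends to one as $d\to\infty$. $\square$

\subsection{Proofs for general censoring and truncation}

\pf{Proposition~\ref{prop:ident}}
Put $\varrho=L_f/L_\theta$, so that
$Eg_\varphi(Z,\theta)=\int\Delta_\varphi\varrho\,d\eta$. This vanishes if
$\varrho=1$. Conversely, let $\mu(\theta)=0$. The two maps
\[
\varphi\mapsto\int\nu(\varphi\mid A)\varrho\,d\eta,\qquad
\varphi\mapsto\int\nu(\varphi\mid J)\varrho\,d\eta
\]
are finite measures on the pairs $(x,w^o)$ with the same mean embedding. By E(i)
they agree on all nonnegative measurable $\varphi$. The choice
$\varphi=f_\theta/\nu(f_\theta\mid J)$ gives
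$\int\varrho\,d\eta=\int L_f\,d\eta=1$. The choice $\varphi=f/\nu(f\mid J)$ then
gives $\int L_f^2/L_\theta\,d\eta=1$. Since $\int L_\theta\,d\eta=1$ as well,
$\int(L_f-L_\theta)^2/L_\theta\,d\eta=0$. $\square$

\pf{Theorem~\ref{thm:schemes}}
Averaging is a contraction in the supremum norm, and inversion is analytic at
functions bounded away from zero. So $\theta\mapsto a_\theta$ is analytic near
$\Theta$ for the supremum norm over $z$. In particular M and L(i) hold for every
$P$, with constant $\Psi$, and $\mu$ is analytic.

(i) By Proposition~\ref{prop:ident}, $\mu(\theta)=0$ implies
$a_\theta=a_{\theta_0}$ almost surely. So Proposition~\ref{prop:L}(a) applies.

(ii) By Proposition~\ref{prop:ident} and compactness,
$\inf_\theta\|\mu(\theta)\|>0$. Apply Proposition~\ref{prop:global}.

(iii) By Theorem~\ref{thm:main}(ii), it suffices to show that
$\lambda_n\ge(\log n)^{-C}$ with probability tending to one, uniformly in
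$\theta_0$. All statements below are uniform in $\theta_0$.

\emph{Step 1: L(ii) holds uniformly.} Each $P_{\theta_0,G}$ has a density with
respect to $P_{\nu,G}$ that lies between two fixed positive constants. The
function
\[
\mu_{\theta_0}(\theta)
=\frac{E_{\nu,G}[f_{\theta_0}(X)a_\theta(Z)]}{E_{\nu,G}[f_{\theta_0}(X)]},
\]
with expectations conditional on $B=1$, is jointly analytic. By the
{\L}ojasiewicz inequality on $\Theta\times\Theta$, every pair $(\theta_0,\theta)$
is within $C\|\mu_{\theta_0}(\theta)\|^\gamma$ of a zero $(\theta_0',\theta')$.
There $a_{\theta'}=a_{\theta_0'}$ almost everywhere, by
Proposition~\ref{prop:ident}. The Lipschitz property gives L(ii) with constants
free of $\theta_0$. Hence Lemma~\ref{lem:pilot} holds uniformly.

\emph{Step 2: a feasible projection of small codimension.} Cover $\Theta$ by
finitely many balls on each of which the Taylor polynomial of
$\theta\mapsto a_\theta$ of degree $q$ has uniform error at most $C2^{-q}$, for
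all $q$. Take $q$ of order $\log n$ and integrate. Then $\mu_{\theta_0}(\Theta)$
lies within $1/n$ of a subspace $\mathcal W$ of dimension at most
$d_n=\lceil C(\log n)^p\rceil$. By Lemma~\ref{lem:pilot}(b) and
\eqref{eq:scales}, with probability tending to one $\hat{\mathcal B}$ lies within
$2/n+r^{1+\gamma/3}\le\tau$ of $\mathcal W$. So the projection onto
$\mathcal W^\perp$ is feasible. With
$\hat\Sigma=E_2[a_{\tilde\theta}\otimes a_{\tilde\theta}]$, this gives
\begin{equation}\label{eq:retain}
\tr(\hat\Sigma\hat\Omega)\ge t_{d_n}(\hat\Sigma)-1/n.
\end{equation}

\emph{Step 3: the largest eigenvalue.} Let $\Sigma$ be the mean of $\hat\Sigma$
given the first block. Then $c\Sigma_G\preceq\Sigma\preceq C\Sigma_G$, so $\Sigma$
satisfies \eqref{eq:spec} with other constants. By Chebyshev's inequality,
$|\tr(\hat\Sigma-\Sigma)|+\|\hat\Sigma-\Sigma\|\le r$ except with probability
$C/k^2$. On that event $|t_j(\hat\Sigma)-t_j(\Sigma)|\le(j+1)r$ for all $j$.

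The number $r$ is smaller than every power of $1/\log n$. Hence
$t:=t_{d_n}(\hat\Sigma)\ge(\log n)^{-C_1}$, and there is an integer
$j_n\le(\log n)^{C_2}$ with $t_{j_n}(\hat\Sigma)\le t/4$. Let $(\sigma_i,v_i)$ be
the eigenvalues and unit eigenvectors of $\hat\Sigma$, in decreasing order. By
\eqref{eq:retain}, some $i\le j_n$ has
$\sigma_i\ip{v_i}{\hat\Omega v_i}\ge t/(2j_n)$. Since
$\Gamma_n=\hat\Omega\Sigma\hat\Omega$ and $\sigma_i\le C$,
\[
\lambda_n\ge\|\hat\Omega\hat\Sigma\hat\Omega\|-r
\ge\sigma_i\|\hat\Omega v_i\|^2-r
\ge\frac{t^2}{4j_n^2\sigma_i}-r\ge(\log n)^{-C_3}.\qquad\square
\]

\pf{Lemma~\ref{lem:spec}}
The map $y\mapsto K_y$ is H\"older continuous of order $1/2$. On a bounded set,
every $K_y$ is therefore within $Cj^{-b}$ of the span of the features of $j$ grid
points, for some $b>0$. The same holds for $\Delta(z)$, which is a difference of
two averages of features. Thus $t_j(\Sigma_G)\le Cj^{-2b}$.

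For the lower bound, let $\phi$ be a linear combination of the first $j$
full-period sine functions on the given subinterval, extended by zero. Put
$\varphi(x,w^o)=\phi(x)\exp(-\|w^o\|_1)$. The RKHS of the univariate Laplace
kernel is the first-order Sobolev space, so
$\|\varphi\|_K^2\le Cj^2\int\phi^2$. When the subinterval lies in the window,
$\nu(\varphi\mid J)=0$. If its points are also observed exactly, then
$\Delta_\varphi=\varphi$ at those points. Hence
$E_{\nu,G}\Delta_\varphi^2\ge c\int\phi^2$. By the min--max principle, the $j$th
eigenvalue of $\Sigma_G$ is at least $cj^{-2}$. $\square$

\pf{Theorem~\ref{thm:opt}}
(i) Define $\mathcal Ks=E[a_{\theta_0}s]$ for $s\in L_2(P)$. If $\mathcal Ks=0$,
the finite signed measure $\varphi\mapsto\int\Delta_\varphi s\,d\eta$ is zero by
E(i), so $s\perp\mathcal S$. Thus $\mathcal K$ is injective on $\mathcal S$. Next,
$L_\theta/L_{\theta_0}-1=g_\varphi(\cdot,\theta_0)$ for the bounded function
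\[
\varphi=f_\theta/\nu(f_\theta\mid J)-f_{\theta_0}/\nu(f_{\theta_0}\mid J).
\]
Hence $\mathcal T\subset\mathcal S$.

We have $\mu(\theta)=\mathcal K(L_{\theta_0}/L_\theta-1)$. Along an arc with
generalized score $s$, the leading coefficient of $\mu$ is therefore
$-\mathcal Ks\ne0$. By Proposition~\ref{prop:ident}, these are exactly the arcs
that define $\mathcal V'$. So \eqref{eq:arcs} shows that $\mathcal V$ is the
closure of $\mathcal K\mathcal T$. Since $\theta_0$ is the only zero of $\mu$, the
{\L}ojasiewicz inequality and Taylor's formula give the conditions of
Proposition~\ref{prop:L}(b). Thus $\mathcal V=\mathcal K\mathcal T$, and both
$\mathcal V$ and $\mathcal T$ have finite dimension. For
$s\in\mathcal S\setminus\mathcal T$, injectivity now gives
$E[hs]=\Pi\mathcal Ks\ne0$.

Write $h=\sum_j\sigma_j^{1/2}\psi_jv_j$, where $\sigma_j>0$, the $v_j$ are
orthonormal in $\HK$, and the $\psi_j$ are orthonormal in $L_2(P)$. Put
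$s_j=E[s\psi_j]$. These numbers are square summable and not all zero. For iid
standard normal $\xi_j$, let $\mathcal R$ be the event
$\{\sum_j\sigma_j\xi_j^2>c_\alpha^2\}$. By Corollary~\ref{cor:local}, the limiting
power at $cs$ is
\[
E\Big[\mathbf 1_{\mathcal R}
\exp\Big(c\sum_js_j\xi_j-\frac{c^2}2\sum_js_j^2\Big)\Big].
\]
The event $\mathcal R$ is invariant under sign changes of the $\xi_j$. So the first
derivative at $c=0$ vanishes, and the second is
$\sum_js_j^2\operatorname{Cov}(\mathbf 1_{\mathcal R},\xi_j^2)$. Each covariance
is positive, because $P(\mathcal R\mid\xi_j^2)$ is nondecreasing and not constant.
The power tends to one as $|c|\to\infty$ because $E[hs]\ne0$.

(ii) Write $s$ as a linear combination of finitely many generalized scores, and
restrict $\beta$ to their span. The local experiments indexed by this span are
asymptotically normal. So $\beta$ is the power function of a test in a
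finite-dimensional Gaussian shift model \citep[Theorem~15.1]{vdV1998}, and it is
smooth.

Let $s'$ be one of these generalized scores, with arc $\theta(t)$ and order $j$.
For $c\ge0$ put $\theta_n=\theta((c/\sqrt n)^{1/j})$. The laws
$L_{\theta_n}\,d\eta$ approach $P$ with score $cs'$. They belong to the null,
since they equal $P_{\theta_n,G_n}$ with $dG_n$ proportional to
$\{F_{\theta_0}(J)/F_{\theta_n}(J)\}\,dG$ on $\{\nu(J)>0\}$. Therefore
$\beta(cs')=\alpha$ for all $c\ge0$.

The function $\beta$ has a minimum at zero. Its gradient there vanishes, and its
Hessian form is positive semidefinite. This form vanishes at each $s'$, and hence
on their span. Taylor's formula gives $\beta(cs)=\alpha+o(c^2)$. $\square$

\end{document}
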